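\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\cost}{cost}

\title{The Worst-Case Number of Pixels in Multivariate Super-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many pixels of a blurred, noiseless $d$-dimensional image are needed to recover $K$ positive point sources without a separation condition. For a point-spread function that factorizes into Tchebychev systems, Kurmanbek and Robeva showed that $(2K+1)^d$ pixels suffice. We determine the optimal worst-case order when the sampled translates of each factor form a Descartes system, as those of a Gaussian do. For fixed $d$ it is $K\log^{d-1}K$. A hyperbolic cross of this size determines every $K$-sparse nonnegative measure among all nonnegative measures. Our main result is the matching lower bound. For every finite equispaced pixel grid we construct a real-analytic factorizing point-spread function with the Descartes property, arbitrarily close to a Gaussian, for which no set of fewer than $cK\log^{d-1}K$ pixels can even tell all $K$-sparse nonnegative measures apart. The function depends on the grid, but the constant $c>0$ does not. The pixel set is arbitrary and may be chosen with full knowledge of the function.
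\end{abstract}

\noindent\textbf{Keywords.} Super-resolution, Tchebychev systems, Total positivity, Hyperbolic cross, Sampling lower bounds

\section{Introduction}

Super-resolution imaging seeks the locations and intensities of point sources from finitely many samples of their blurred image. If the intensities are positive and there is no noise, the sources can be recovered however close they are. This was established for point-spread functions satisfying Tchebychev conditions in one dimension in \cite{SRR,ETTTT}, in two dimensions in \cite{EBT}, and in every dimension by Kurmanbek and Robeva \cite{KR}. The last result reads $(2K+1)^d$ pixels in order to find $K(d+1)$ unknown parameters.

Smaller counts are known in related models. For exponential sums, $K(d+1)$ adaptively chosen samples suffice \cite{CL}. A fixed hyperbolic cross of $O(K\log^{d-1}K)$ Fourier coefficients distinguishes $K$-sparse measures from one another \cite{Sauer,DKP}. Sauer shows that the cross is minimal among degree reducing monomial interpolation sets, while \cite{DKP} leaves open whether some other set of linear size would do. If the measurement functions can be designed freely, the neighborly embeddings of Kalai and Wigderson \cite{KW} give uniqueness among all nonnegative measures from $O(K^2d)$ measurements. Finally, for a real-analytic point-spread function, a theorem of Sontag \cite{Sontag} shows that $2K(d+1)+1$ samples at generic real positions distinguish any two $K$-sparse measures whose full images differ.

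These results might suggest that a linear number of well-chosen pixels always suffices in the setting of \cite{KR}. We show that it does not, and we find the correct order in every dimension. We know of no earlier lower bound in this setting that is superlinear in $K$ and holds for arbitrary sets of pixels.

\subsection*{Mathematical setup}

Let $\II=[0,1]$ and $[M]=\{1,\dots,M\}$. The sensor is the grid $\{x_1,\dots,x_M\}^d$, where $x_1<\dots<x_M$, and the point-spread function is a product $\psi^{(1)}(\xi_1)\cdots\psi^{(d)}(\xi_d)$ of continuous factors. Put $\psi^{(i)}_m(t)=\psi^{(i)}(x_m-t)$. A finite signed Borel measure $\sigma$ on $\II^d$ gives the pixel $m=(m_1,\dots,m_d)\in[M]^d$ the value
\begin{equation}\label{eq:pixel}
y_m(\sigma)=\int_{\II^d}\psi^{(1)}_{m_1}(t_1)\cdots\psi^{(d)}_{m_d}(t_d)\,\sigma(\mathrm dt).
\end{equation}
A measure is \emph{$K$-sparse} if it is a sum of at most $K$ point masses in the interior of $\II^d$. We read only the pixels in a set $\Lambda\subseteq[M]^d$, which is fixed before the true measure $\mu$ is imaged. The noiseless feasibility program of \cite{KR} then becomes
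\begin{equation}\label{eq:program}
\text{find a nonnegative measure $\nu$ on $\II^d$ with $y_m(\nu)=y_m(\mu)$ for all $m\in\Lambda$.}
\end{equation}

We say that $\Lambda$ \emph{recovers $K$ sources} if every $K$-sparse nonnegative $\mu$ is the only solution of its program \eqref{eq:program}. We say that $\Lambda$ \emph{distinguishes $K$ sources} if no two different $K$-sparse nonnegative measures have the same pixel values on $\Lambda$. The second property is weaker than the first, and every exact recovery method needs it.

\subsection*{Summary of results}

We assume that the translates of each factor form a Descartes system (Definition~\ref{def:descartes}). This is stronger than the $T$-system hypothesis of \cite{KR}, and it makes the theorem of \cite{KR} applicable to every subgrid of side $2K+1$. Gaussians satisfy it.

Section~\ref{sec:upper} treats the \emph{upper bound}. Theorem~\ref{thm:upper} shows that, for $M\ge 2K+1$, the pixels with $m_1\cdots m_d\le 2K+1$ recover $K$ sources. Its proof extends an argument of \cite{DKP} by keeping track of signs.

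Section~\ref{sec:lower} treats the \emph{lower bound}, which is the main contribution. Given a finite equispaced grid, Theorem~\ref{thm:lower} produces one point-spread function for which, simultaneously for all $K\ge2$, every $\Lambda$ that distinguishes $K$ sources has at least $cK\log^{d-1}K$ elements. Its factors are real-analytic, have the Descartes property, and are as close as we like to a Gaussian in any prescribed $C^r$ norm. The constant $c$ depends only on $d$ and $r$.

Thus, on any equispaced grid with $M\ge 2K+1$, the least size of a set that recovers $K$ sources is
\[
\Theta_d\big(K\log^{d-1}K\big)
\]
for the worst factorizing point-spread function with the Descartes property. The same holds for sets that distinguish $K$ sources. All proofs are given in the appendices.

\section{The upper bound}\label{sec:upper}

We use the following classical notions \cite{KS}.

\begin{definition}[Descartes system]\label{def:descartes}
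Continuous functions $\phi_1,\dots,\phi_M$ on $\II$ form a \emph{Descartes system} if
\[
\det[\phi_{m_i}(t_j)]_{i,j=1}^k>0
\]
whenever $1\le k\le M$, $m_1<\dots<m_k$ and $t_1<\dots<t_k$. They form a \emph{$T$-system} if these determinants are nonzero for $k=M$.
\end{definition}

The $T$-system property alone does not allow any pixel to be dropped. For example, let each family $\{\psi^{(i)}_m\}_{m=1}^M$ be the Lagrange polynomial basis at $M$ interior nodes. Then for each pixel there is a source that no other pixel sees. This is why we ask subfamilies to be $T$-systems as well.

Call $\Lambda\subseteq[M]^d$ a \emph{lower set} if it is closed under decreasing any coordinate within $[M]$.

\begin{theorem}[Recovery from a hyperbolic cross]\label{thm:upper}
Let $M\ge 2K+1$, and let $\{\psi^{(i)}_m\}_{m=1}^M$ be a Descartes system for each $i\in[d]$. Then
\[
\Gamma_K=\{m\in[M]^d:\ m_1\cdots m_d\le 2K+1\}
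\]
recovers $K$ sources. Moreover, every lower set that recovers $K$ sources contains $\Gamma_K$.
\end{theorem}

Summing over $m_1,\dots,m_{d-1}$ gives $|\Gamma_K|\le(2K+1)(1+\log(2K+1))^{d-1}$. The theorem rests on the next lemma, and both are proved in Appendix~\ref{apx:upper}. For exponentials, part (a) is due to Sauer \cite{Sauer}, and our proof of that part follows \cite[Theorem~9]{DKP}.

\begin{lemma}[A nonzero pixel]\label{lem:visible}
Let each $\{\psi^{(i)}_m\}_{m=1}^M$ be a Descartes system, and let $\sigma\neq0$ be a finite signed measure on $\II^d$.
\begin{enumerate}
\item[(a)] If $\sigma$ is a sum of at most $n\le M$ point masses, then $y_m(\sigma)\ne0$ for some $m$ with $m_1\cdots m_d\le n$.
\item[(b)] If the negative part of $\sigma$ is a sum of at most $K$ point masses, where $K\ge0$ and $2K+1\le M$, then $y_m(\sigma)\neq0$ for some $m$ with $m_1\cdots m_d\le 2K+1$.
\end{enumerate}
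\end{lemma}

\section{The lower bound}\label{sec:lower}

The last assertion of Theorem~\ref{thm:upper} is proved with product measures, whose images vanish on unions of coordinate hyperplanes. Such measures give no superlinear bound for general pixel sets, since $2K+1$ pixels on the main diagonal already detect every product measure with at most $2K$ atoms. Our main theorem places no restriction on the pixel set.

\begin{theorem}[No smaller pixel set suffices]\label{thm:lower}
For all integers $d\ge2$ and $r\ge0$ there is $c=c(d,r)>0$ with the following property. Let $\gamma(\xi)=e^{-\omega\xi^2/2}$ with $\omega>0$, let $x_m=x_0+ms$ for $m\in[M]$ with $s>0$, and let $\delta>0$. Then there is a real-analytic function $\psi:\RR\to\RR$ such that:
\begin{enumerate}
\item $\|\psi-\gamma\|_{C^r(\RR)}<\delta$;
\item the functions $t\mapsto\psi(x_m-t)$, $m\in[M]$, form a Descartes system on $\II$;
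\item for the point-spread function $\psi(\xi_1)\cdots\psi(\xi_d)$ and every $K\ge2$, each set $\Lambda\subseteq[M]^d$ that distinguishes $K$ sources satisfies
\[
|\Lambda|\ge c\,K\log^{d-1}K .
\]
\end{enumerate}
\end{theorem}

\noindent\textit{\textbf{Outline of the proof of Theorem~\ref{thm:lower}.}}
Up to positive factors, the Gaussian kernel is $e^{zt}$, where $z$ labels a pixel and $t$ a source. For each small $\Lambda$ we deform this kernel on a short interval of $t$, so that some nonzero signed measure with at most $K$ atoms becomes invisible on $\Lambda$. Different sets $\Lambda$ use disjoint intervals, so one kernel serves for all of them.

The key step is Lemma~\ref{lem:poly}. It shows that deformations let us approximate any bivariate polynomial with a number of atoms that is additive, rather than multiplicative, in its two degrees. With Lemmas~\ref{lem:rules} and~\ref{lem:interp}, this produces exact zeros at many more pixels than there are atoms, provided that no axis-parallel line carries too many of these pixels. The overloaded lines form pixel sets in one dimension less, and Proposition~\ref{prop:induction} handles them by induction. The induction needs thresholds for ``too many'', and we have about $\log^{d-1}K$ choices of these. Lemma~\ref{lem:shape} shows that defeating each choice takes order $K$ further pixels. Appendix~\ref{apx:main} assembles the point-spread function.

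\medskip
Fix $d$ and $r$. Let $X_1,\dots,X_d\subset\RR$ be disjoint nonempty finite sets of pixel labels whose union is algebraically independent over $\mathbb Q$. For $I\subseteq[d]$ put $X_I=\prod_{i\in I}X_i$, so that $X_\emptyset$ is a single point. Functions on $X_I$ carry the maximum norm.

\begin{definition}[Deformation]
For $\eta>0$, an \emph{$\eta$-deformation} on $X_i$ is a function $a:X_i\times\RR\to\RR$, of class $C^\infty$ in its second variable $t$, such that:
\begin{itemize}
\item $a(z,t)=e^{zt}$ for $|t|\ge\eta$;
\item $t\mapsto a(z,t)-e^{zt}$ has $C^r$ norm at most $\eta$ for each $z\in X_i$;
\item for all $k\ge1$ and $z_1<\dots<z_k$ in $X_i$, the Wronskian of $a(z_1,\cdot),\dots,a(z_k,\cdot)$ is positive on $\RR$.
\end{itemize}
A function $f$ on $X_I$ is \emph{$(u,\eta)$-realizable} if there are $\eta$-deformations $a_i$ on $X_i$ and real numbers $c_k$ and $t_{k,i}\in(-\eta,\eta)$ such that
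\begin{equation}\label{eq:realizable}
f(z)=\sum_{k=1}^u c_k\prod_{i\in I}a_i(z_i,t_{k,i})\qquad(z\in X_I).
\end{equation}
\end{definition}

\begin{definition}[Cost]\label{def:cost}
Let $\cL\subseteq\RR^{X_I}$ be a linear space and let $W\subseteq X_I$. We write $\cost(\cL,W)\le u$ if for every $\eta>0$ there is an affine map $\Theta:\cL\to\RR^{X_I}$ with the following property. For each $f\in\cL$ with $\|f\|\le1$, the function $\Theta f$ is $(u,\eta)$-realizable, vanishes on $W$, and satisfies $\|\Theta f-f\|\le\eta$.
\end{definition}

The deformations that realize $\Theta f$ may depend on $f$. Note that a cost bound forces $\cL$ to vanish on $W$, and that it remains true if $W$ is replaced by a subset. Approximation by short sums of products is the idea behind border rank \cite{Bini}. Here we must also preserve total positivity and obtain exact zeros.

\begin{lemma}[Gluing, sums and exact zeros]\label{lem:rules}\leavevmode
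\begin{enumerate}
\item[(a)] Let $\tau_1,\dots,\tau_n\in(-\eta,\eta)$ be distinct. For all sufficiently small $\eta'>0$ and any $\eta'$-deformations $a_1,\dots,a_n$ on $X_i$, there is an $\eta$-deformation $a$ such that $a(z,\tau_j+t)=e^{z\tau_j}a_j(z,t)$ for all $j$ and $|t|<\eta'$.
\item[(b)] If $\cost(\cL_j,W)\le u_j$ for $j\in[n]$, then $\cost(\sum_j\cL_j,W)\le\sum_ju_j$.
\item[(c)] Let $\cost(\cL,W)\le u$ and $T\subseteq X_I\setminus W$. Suppose that the restriction map $\cL\to\RR^{T\cup\{p\}}$ is onto for every $p\in X_I\setminus W$. Then some $H\in\cL$ has zero set exactly $W\cup T$ and satisfies $\cost(\RR H,W\cup T)\le u$.
\end{enumerate}
\end{lemma}

In the next two lemmas, $i\in I$ and $I'=I\setminus\{i\}\neq\emptyset$. We write a point of $X_I$ as $(z',z)\in X_{I'}\times X_i$ and let $w$ be the sum of the coordinates of $z'$. By algebraic independence, $w$ determines $z'$. An \emph{$i$-line} is a set $\{z'\}\times X_i$.

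\begin{lemma}[Polynomials at additive cost]\label{lem:poly}
Let $H$ be a function on $X_{I'}$ with $\cost(\RR H,W)\le u$, and let $Y\subseteq X_i$. Let $A\ge0$, $B\ge r$ and $Q\ge\max(|Y|+1,r+2)$ be integers. Let $\cL$ be the space of functions $H(z')P(w,z)$, where $P$ is a polynomial divisible by $\prod_{v\in Y}(z-v)$ with $\deg_wP\le A$ and $\deg_zP\le B$. Then
\[
\cost\big(\cL,\ (W\times X_i)\cup(X_{I'}\times Y)\big)\le u\big(Q(A+2)+B\big).
\]
\end{lemma}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $N,D,G,n$ be positive integers with $n^2(N/D^2+G/N)<1$. Suppose that $S\subseteq X_I$ has at most $N$ points in all, at most $D$ on each $i$-line, and at most $G$ with any given value of $z$. Then every function on $S$ is the restriction of a polynomial $P(w,z)$ with $\deg_wP\le 2N/n$ and $\deg_zP\le 2D$.
\end{lemma}

We now choose the thresholds. For a positive integer $L$, put
\begin{equation}\label{eq:scales}
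b=2^{dL},\qquad g_1=b,\qquad h_k=b^2g_1\cdots g_{k-1},\qquad g_k=h_k^{8d}\qquad(2\le k\le d).
\end{equation}
A \emph{shape} is a vector $\lambda$ with $\lambda_1,\dots,\lambda_{d-1}\in\{1,2,4,\dots,2^{L-1}\}$ and $\lambda_1\cdots\lambda_d=b$. There are $L^{d-1}$ shapes. Given a shape, define
\[
D_{I,i}=\lambda_i\,g_{|I|}\quad(i\in I),\qquad U_I=g_1\cdots g_{|I|}\prod_{i\in I}\lambda_i .
\]
Then $U_I=D_{I,i}\,U_{I\setminus\{i\}}$. The number $U=U_{[d]}=bg_1\cdots g_d$ is the same for all shapes.

\begin{definition}[Heavy flats]
Given $\Lambda\subseteq X_{[d]}$ and a shape, define sets $Z_J\subseteq X_J$ by downward induction, starting from $Z_{[d]}=\Lambda$. For $J\subsetneq[d]$, a point $q\in X_J$ belongs to $Z_J$ if, for some $i\notin J$, more than $D_{J\cup\{i\},i}$ points of $Z_{J\cup\{i\}}$ project to $q$. For nonempty $I$, let $W_I$ be the set of points of $X_I$ that project into $Z_J$ for some nonempty $J\subseteq I$.
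\end{definition}

\begin{lemma}[A small set misses a shape]\label{lem:shape}
If $L\ge d+1$ and $|\Lambda|<UL^{d-1}/(d!\,2^{d^3+d})$, then $Z_\emptyset=\emptyset$ for some shape.
\end{lemma}

\begin{proposition}[Images with prescribed zeros]\label{prop:induction}
Suppose that $b\ge 2^dd!\,L^{d-1}+r+2$, that $|\Lambda|\le UL^{d-1}$, and that the shape satisfies $Z_\emptyset=\emptyset$. Then for every nonempty $I\subseteq[d]$ there is a function $H_I$ on $X_I$ with zero set exactly $W_I$ and
\[
\cost(\RR H_I,W_I)\le 7^{|I|}\,|I|!\;U_I .
\]
\end{proposition}

Since $\Lambda\subseteq W_{[d]}$ and $L$ is proportional to $\log U$, the last two statements use order $U$ atoms to hide from order $U\log^{d-1}U$ pixels. This is the count in Theorem~\ref{thm:lower}.

\section{Discussion}

For Descartes systems, the $(2K+1)^d$ pixels of \cite{KR} can be reduced to order $K\log^{d-1}K$, and in the worst case no further. The lower bound survives if one uses a larger or finer sensor, adapts the pixel set to the blur, or replaces the convex program by an arbitrary decoder. Any smaller order must therefore rely on more than factorization, total positivity, analyticity and $C^r$-closeness to a Gaussian.

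Theorem~\ref{thm:lower} concerns a worst-case function on a given finite grid. It makes no claim about the exact Gaussian, and it does not answer the question on Fourier coefficients in \cite{DKP}. The grid matters, since Sontag's theorem applies to our function if the samples may be moved to generic real positions. We have not studied the stability of recovery from $\Gamma_K$ under noise. Our constant $c(d,r)$ is very small, and it would be interesting to know whether $\Gamma_K$ is also optimal in its leading constant.

\appendix

\section{Proofs of Lemma~\ref{lem:visible} and Theorem~\ref{thm:upper}}\label{apx:upper}

We begin with a standard fact in one variable. Let $\phi_1,\dots,\phi_M$ be a Descartes system, and let $\sigma\ne0$ be a signed measure on $\II$ whose negative part has finite support. Then $\sigma=\sum_{l=1}^n\varepsilon_l\nu_l$, where the signs $\varepsilon_l$ alternate and the $\nu_l$ are nonzero nonnegative measures carried by disjoint intervals (possibly single points), listed from left to right. We call the summands the \emph{blocks} of $\sigma$.

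Suppose that $n\le M$, and put $y_j=\int\phi_j\,\mathrm d\sigma$. By multilinearity, the leading principal minors of $[\int\phi_j\,\mathrm d\nu_l]_{j,l=1}^n$ are positive. This matrix maps $(\varepsilon_l)$ to $(y_j)$, so Cramer's rule gives
\begin{equation}\label{eq:blocks}
(y_1,\dots,y_n)\neq0,\quad\text{and if } y_1=\dots=y_{n-1}=0\text{ then }\varepsilon_ny_n>0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:visible}]
We prove both parts by induction on $d$. For $d=1$ they follow from \eqref{eq:blocks}, since $\sigma$ has at most $n$ blocks in (a) and at most $2K+1$ blocks in (b).

Let $d\ge2$, and let $\sigma_j$ be the projection of $\psi^{(d)}_j(t_d)\,\sigma$ to the first $d-1$ coordinates. Then $y_{(m',j)}(\sigma)=y_{m'}(\sigma_j)$. Since $\psi_1^{(d)}>0$, the measure $\sigma_1$ inherits the bound on the number of atoms in (a), or of negative atoms in (b). If $\sigma_1\ne0$, we are done by induction.

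Suppose that $\sigma_1=0$. Then $\sigma$ is carried by the finitely many lines in direction $t_d$ through its negative atoms. Call its nonzero restrictions to these lines \emph{fibers}. By \eqref{eq:blocks}, there is a least $j\ge2$ with $\sigma_j\neq0$, and every fiber has at least $j$ blocks. In case (a), there are at most $n/j$ fibers, and we apply (a) to $\sigma_j$.

In case (b), let $\sigma_j$ have $n_+$ positive and $n_-$ negative atoms. If $j=2k$, every fiber has at least $k$ negative atoms. Hence $j(n_++n_-)\le2K$, and we apply (a) to $\sigma_j$.

If $j=2k+1$, every fiber again has at least $k$ negative atoms. A fiber over a negative atom of $\sigma_j$ has at least $k+1$ of them: either it has more than $j$ blocks, or it has $j$ blocks and ends with a negative one by \eqref{eq:blocks}. Thus
\[
k(n_++n_-)+n_-\le K .
\]
If $n_+\le n_-$, then $j(n_++n_-)\le 2K$, and we apply (a) to $\sigma_j$. If $n_+>n_-$, then
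\[
j(2n_-+1)\le 2k(n_++n_-)+2n_-+1\le 2K+1,
\]
and we apply (b) to $\sigma_j$ with $n_-$ in place of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\nu\neq\mu$ is nonnegative, then Lemma~\ref{lem:visible}(b), applied to $\nu-\mu$, gives a pixel of $\Gamma_K$ at which the two measures differ.

Conversely, suppose that a lower set $\Lambda$ omits some $m\in\Gamma_K$. For each $i$, choose a nonzero measure on $m_i$ interior points of $\II$ that annihilates $\psi^{(i)}_1,\dots,\psi^{(i)}_{m_i-1}$, and let $\sigma$ be the product of these measures. Every $m'\in\Lambda$ has $m'_i<m_i$ for some $i$, so $y_{m'}(\sigma)=0$. As $\sigma$ has at most $2K+1$ atoms, one of its positive and negative parts is $K$-sparse. The other part is a second solution of \eqref{eq:program}.
\end{proof}

\section{Proof of Lemma~\ref{lem:rules}}

(a) Take $\eta'$ so small that the intervals $[\tau_j-\eta',\tau_j+\eta']$ are disjoint and lie in $(-\eta,\eta)$. Define $a$ by the stated formula on these intervals, and by $e^{zt}$ elsewhere. It is smooth. Positivity of the Wronskians is a local condition, and it is unchanged when the functions are translated together or multiplied by positive constants. The $C^r$ distance to $e^{zt}$ is at most $\eta'\max_{z,j}e^{z\tau_j}$, which is at most $\eta$ for small $\eta'$.

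(b) Choose linear maps $\pi_j:\sum_l\cL_l\to\cL_j$ whose sum is the identity, and let $C\ge1$ bound their norms. Choose distinct numbers $\tau_j$ near zero. Then choose maps $\Theta_j$ for the $\cL_j$ as in Definition~\ref{def:cost}, with a parameter $\eta'$ small enough for (a). Put
\[
(\Theta f)(z)=C\sum_j\exp\Big(\tau_j\sum_{i\in I}z_i\Big)\,\Theta_j(\pi_jf/C)(z).
\]
This is affine in $f$. For $\|f\|\le1$ it vanishes on $W$, and applying (a) on each axis shows that it is $(\sum_ju_j,\eta)$-realizable. It is within $\eta$ of $f$ if the $\tau_j$ and $\eta'$ are small enough.

(c) If $W\cup T=X_I$, take $H=0$. Otherwise, evaluation at each $p\notin W\cup T$ is a nonzero functional on $\{f\in\cL:f|_T=0\}$. A real vector space is not a finite union of proper subspaces, so some $H\in\cL$ has zero set exactly $W\cup T$. Normalize it so that $\|H\|=1/2$.

Let $\iota:\RR^T\to\cL$ be a linear right inverse of restriction, and let $\Theta_\eta$ be the maps from Definition~\ref{def:cost}. As $\eta\to0$, the affine maps
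\[
\RR^T\to\RR^T,\qquad \zeta\mapsto\Theta_\eta(H+\iota\zeta)|_T
\]
converge to the identity. For small $\eta$ they therefore have zeros $\zeta_\eta$, and $\zeta_\eta\to0$. Once $\|H+\iota\zeta_\eta\|\le1$, the function $H_\eta=\Theta_\eta(H+\iota\zeta_\eta)$ is $(u,\eta)$-realizable and vanishes on $W\cup T$. Also $H_\eta\to H$. Realizability persists when $\eta$ is increased, so the linear maps sending $H$ to $H_\eta$ give the cost bound. \qed

\section{Proof of Lemma~\ref{lem:poly}}

Choose $P$ to depend linearly on the function $HP\in\cL$. The unit ball of $\cL$ then corresponds to a bounded set of polynomials. All estimates below are for $\epsilon\to0^+$, uniformly on that set and on the finite set $X_I$. Put
\[
E=QA+B+1,\qquad R=\lceil(E+2)/Q\rceil .
\]
Then $R>A$ and $E+2\le RQ\le Q(A+2)+B$.

\medskip\noindent\emph{Step 1: $RQ$ atoms with a very small image.}
Let $V$ be $R$ times the Chebyshev polynomial of degree $Q$, so that $V(\cos\theta)=R\cos Q\theta$. For each $l=0,\dots,R-1$, the polynomial $V-l$ has $Q$ simple roots in $(-1,1)$. Hence $\Omega=\prod_{l=0}^{R-1}(V-l)$ has $RQ$ simple roots. Define
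\[
\beta_l(z)=\sum_{V(\rho)=l}\frac{e^{\epsilon\rho z}}{\Omega'(\rho)},\qquad
F(w,z)=\sum_{l=0}^{R-1}e^{\epsilon^Qlw}\beta_l(z)=\sum_{\Omega(\rho)=0}\frac{\exp\big(\epsilon^QV(\rho)w+\epsilon\rho z\big)}{\Omega'(\rho)} .
\]
By the Lagrange interpolation formula, $\sum_{\varphi(\rho)=0}\rho^k/\varphi'(\rho)=0$ whenever the polynomial $\varphi$ has simple roots and $0\le k\le\deg\varphi-2$. We apply this twice. On the roots of $V-l$, the derivative $\Omega'$ is a fixed nonzero multiple of $V'$. In the exponential in the last sum, the coefficient of $\epsilon^k$ is a polynomial in $\rho$ of degree at most $k$. Therefore
\begin{equation}\label{eq:small}
\beta_l=O(\epsilon^{Q-1}),\qquad F=O(\epsilon^{RQ-1})=O(\epsilon^{E+1}).
\end{equation}

\medskip\noindent\emph{Step 2: inserting $P$.}
Write $P=\sum_{j=0}^Aw^jP_j(z)$. Each $P_j$ vanishes on $Y$. The binomial theorem gives
\[
\epsilon^E\sum_{j=0}^A\Big(\frac{e^{\epsilon^Qw}-1}{\epsilon^Q}\Big)^jP_j(z)=\sum_{l=0}^{R-1}e^{\epsilon^Qlw}p_l(z),
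\qquad p_l=\sum_{j=l}^A(-1)^{j-l}\binom jl\epsilon^{E-Qj}P_j ,
\]
with $p_l=0$ for $l>A$. The polynomials $p_l$ vanish on $Y$, have degree at most $B$, and have coefficients $O(\epsilon^{B+1})$.

Let $\mathcal I$ denote Lagrange interpolation in $z$ at the nodes $Y$, with $\mathcal I=0$ if $Y$ is empty. By \eqref{eq:small}, the polynomial $\mathcal I\beta_l$ has coefficients $O(\epsilon^{Q-1})$, and its degree is at most $Q-2$. Put
\[
\Delta_l=p_l-\mathcal I\beta_l,\qquad\alpha_l=\beta_l+\Delta_l .
\]
Each $\alpha_l$ vanishes on $Y$. Since $B\ge r$ and $Q-2\ge r$,
\begin{equation}\label{eq:coeff}
\text{the coefficient of $z^k$ in $\Delta_l$ is } o\big(\epsilon^{\max(k,r)}\big)\text{ for every }k .
\end{equation}
Furthermore, by \eqref{eq:small},
\begin{equation}\label{eq:approx}
\epsilon^{-E}\sum_le^{\epsilon^Qlw}\alpha_l(z)=\epsilon^{-E}(F-\mathcal IF)+\sum_{j=0}^A\Big(\frac{e^{\epsilon^Qw}-1}{\epsilon^Q}\Big)^jP_j(z)=P(w,z)+O(\epsilon).
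\end{equation}

\medskip\noindent\emph{Step 3: the deformation on axis $i$.}
For each $l$ choose one root $\rho_l$ of $V-l$. Choose $\chi_l\in C_c^\infty((-1,1))$ equal to $\Omega'(\rho_l)$ at $\rho_l$ and to zero at all other roots of $\Omega$. Set
\[
a(z,t)=e^{zt}+\sum_l\chi_l(t/\epsilon)\Delta_l(z).
\]
Then
\begin{equation}\label{eq:alpha}
\alpha_l(z)=\sum_{V(\rho)=l}\frac{a(z,\epsilon\rho)}{\Omega'(\rho)} .
\end{equation}
The difference $a(z,t)-e^{zt}$ is supported in $|t|<\epsilon$, and its $C^r$ norm tends to zero by \eqref{eq:coeff}. It remains to check the Wronskians at $t=\epsilon\rho$ with $|\rho|\le1$.

Let $n=|X_i|$. The powers $1,z,\dots,z^{n-1}$ form a basis of the functions on $X_i$, so there is a unique expansion
\[
a(z,\epsilon\rho)=\sum_{j=0}^{n-1}\epsilon^jf_j(\rho)z^j\qquad(z\in X_i).
\]
We claim that $f_j(\rho)\to\rho^j/j!$ on $[-1,1]$, uniformly together with each derivative. In the power series of $a(z,\epsilon\rho)$ in $z$, the coefficient of $z^j$ is $\epsilon^j(\rho^j/j!+o(1))$ by \eqref{eq:coeff}. The terms of degree at least $n$ sum to $O(\epsilon^n)$ on $X_i$, so they contribute $O(\epsilon^{n-j})$ to $f_j$. The functions $\chi_l$ are fixed, so both estimates also hold after differentiation in $\rho$. This proves the claim.

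Now let $z_1<\dots<z_k$ in $X_i$. By the Cauchy--Binet formula, the Wronskian of the functions $\rho\mapsto a(z_p,\epsilon\rho)$ is a sum over sets $\{j_1<\dots<j_k\}\subseteq\{0,\dots,n-1\}$. The term of such a set is $\epsilon^{j_1+\dots+j_k}\det[z_p^{j_q}]$ times the Wronskian of $f_{j_1},\dots,f_{j_k}$. Only the set $\{0,\dots,k-1\}$ gives the least power of $\epsilon$, and the Wronskian of $f_0,\dots,f_{k-1}$ tends to $1$. The sum is therefore
\[
\epsilon^{k(k-1)/2}\Big(\prod_{p<q}(z_q-z_p)+o(1)\Big)>0 .
\]
Hence, for any given $\eta$, the function $a$ is an $\eta$-deformation once $\epsilon$ is small.

\medskip\noindent\emph{Step 4: the other axes.}
Given $\eta$, fix $\epsilon$ so small that Step 3 applies, that $\epsilon^QR<\eta$, and that $\|H\|$ times the error in \eqref{eq:approx} is at most $\eta/2$. For arbitrarily small $\eta'$, there are $(u,\eta')$-realizable functions $\widetilde H$ that vanish on $W$ and are arbitrarily close to $H$. Define
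\[
\Theta(HP)=\epsilon^{-E}\sum_{l=0}^{R-1}e^{\epsilon^Qlw}\widetilde H(z')\,\alpha_l(z).
\]
This is affine in $P$ and vanishes on $(W\times X_i)\cup(X_{I'}\times Y)$. It is within $\eta$ of $HP$ if $\widetilde H$ is close enough to $H$.

On each axis in $I'$, use Lemma~\ref{lem:rules}(a) to glue $R$ copies of the deformation belonging to $\widetilde H$, at the points $\tau_l=\epsilon^Ql$. Each function $e^{\epsilon^Qlw}\widetilde H$ is then realized by $u$ atoms, with the same $\eta$-deformations for all $l$. Together with \eqref{eq:alpha}, this shows that $\Theta(HP)$ is $(uRQ,\eta)$-realizable. \qed

\section{Proof of Lemma~\ref{lem:interp}}

Color the elements of $X_i$ independently and uniformly with the colors $1,\dots,n$. Give each point of $S$ the color of its coordinate $z$.

On an $i$-line with $k\le D$ points of $S$, the number of points of a given color has mean and variance at most $k/n$. By Chebyshev's inequality, it exceeds $2D/n$ with probability at most $kn/D^2$. The sum of these probabilities over all lines and colors is at most $n^2N/D^2$.

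The total number of points of a given color has mean at most $N/n$ and variance at most $GN/n$. The probability that it exceeds $2N/n$ for some color is thus at most $n^2G/N$. By hypothesis, we can fix a coloring in which each color has at most $2N/n$ points in all and at most $2D/n$ points on each $i$-line.

Consider the matrix that evaluates the admissible monomials $w^jz^k$ at the points of $S$. We must show that its rows are independent. Its minors are polynomials in the elements of $X_i$, with coefficients in the field generated by the other labels. By algebraic independence, it is enough to prove that the rows are independent after some substitution of real numbers for the elements of $X_i$.

Substitute $c+\epsilon z$ for each $z\in X_i$ of color $c$. Suppose that the line with parameter $w$ has $\ell$ points of color $c$. For $\epsilon\neq0$, invertible row operations replace the corresponding $\ell$ evaluations by divided differences of orders $0,\dots,\ell-1$. As $\epsilon\to0$, these tend to the functionals
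\[
P\mapsto\frac1{k!}\,\partial_z^kP(w,c),\qquad 0\le k<\ell\le\lfloor 2D/n\rfloor .
\]
The values of all these limiting functionals can be prescribed freely. Indeed, for each pair $(c,k)$ at most $2N/n$ different values of $w$ occur, so the data for this pair are interpolated by a polynomial in $w$ of degree less than $2N/n$. Hermite interpolation in $z$ at the nodes $1,\dots,n$, each of multiplicity $\lfloor2D/n\rfloor$, combines these polynomials into one $P$ with $\deg_zP<2D$. The limiting functionals are therefore independent, and so are the rows for small $\epsilon\ne0$. \qed

\section{Proof of Lemma~\ref{lem:shape}}

We use a lexicographic compression of $\Lambda$, as in the correspondence of Cerlienco and Mureddu \cite{CM}. Let $\pi=(i_1,\dots,i_d)$ be an ordering of $[d]$, and let $n=(n_1,\dots,n_d)$ be a vector of positive integers. Put $\Lambda_d(\pi,n)=\Lambda$. For $k=d,\dots,1$, let $\Lambda_{k-1}(\pi,n)$ consist of the points of $X_{\{i_1,\dots,i_{k-1}\}}$ to which at least $n_k$ points of $\Lambda_k(\pi,n)$ project. The set $\Lambda_k(\pi,n)$ depends only on the $i_j$ and $n_j$ with $j>k$, and
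\[
\sum_{n_k\ge1}|\Lambda_{k-1}(\pi,n)|=|\Lambda_k(\pi,n)| .
\]
Call $n$ \emph{$\pi$-full} if $\Lambda_0(\pi,n)\neq\emptyset$. Iterating the identity shows that exactly $|\Lambda|$ vectors are $\pi$-full. A $\pi$-full vector remains so when its entries are decreased.

Put $\kappa=2^{d^2}\ge d!$. Given a shape, define $n^\pi_k=\lambda_{i_k}g_k/\kappa$. Since $L\ge d+1$, each $n_k^\pi$ is a power of two and is at least $2$. We claim that every point of $Z_J$ lies in $\Lambda_{|J|}(\pi,n^\pi)$ for some $\pi$ whose first $|J|$ entries form $J$.

This is clear for $J=[d]$, and we proceed downwards. Let $q\in Z_J$ and $k=|J|+1$. For some $i\notin J$, more than $\lambda_ig_k$ points of $Z_{J\cup\{i\}}$ project to $q$. By induction, at least $\lambda_ig_k/\kappa$ of them lie in a single set $\Lambda_k(\pi,n^\pi)$. Permuting the first $k$ entries of $\pi$ does not change this set, so we may assume that $i_k=i$. Then $q\in\Lambda_{k-1}(\pi,n^\pi)$, which proves the claim.

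Suppose now that $Z_\emptyset\ne\emptyset$ for every shape. By the claim, there is one ordering $\pi$ such that $n^\pi$ is $\pi$-full for at least $L^{d-1}/d!$ shapes. For each of these shapes, all $U/(2\kappa)^d$ integer points of the box $\prod_k(n^\pi_k/2,\,n^\pi_k]$ are $\pi$-full. Different shapes give disjoint dyadic boxes. Hence
\[
|\Lambda|\ge\frac{L^{d-1}}{d!}\cdot\frac{U}{(2\kappa)^d}=\frac{UL^{d-1}}{d!\,2^{d^3+d}},
\]
contrary to the hypothesis. \qed

\section{Proof of Proposition~\ref{prop:induction}}

By definition, $|Z_J|\le\sum_{i\notin J}|Z_{J\cup\{i\}}|/D_{J\cup\{i\},i}$ for $J\subsetneq[d]$. Downward induction gives
\begin{equation}\label{eq:sizes}
|Z_J|\le(d-|J|)!\,L^{d-1}U_J .
\end{equation}
We also use the following elementary approximation. For $Y\subseteq X_i$,
\begin{equation}\label{eq:rigid}
\prod_{v\in Y}\frac{e^{\epsilon z}-e^{\epsilon v}}{\epsilon}\longrightarrow\prod_{v\in Y}(z-v)\qquad(\epsilon\to0).
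\end{equation}
The two sides have the same zeros. The left side is a combination of the $|Y|+1$ functions $e^{\epsilon jz}$, $0\le j\le|Y|$, and the kernel $e^{zt}$ is an $\eta$-deformation for every $\eta$.

We argue by induction on $k=|I|$. If $I=\{i\}$, then $Z_\emptyset=\emptyset$ gives $|Z_I|\le D_{I,i}=U_I$. By \eqref{eq:rigid}, the function $H_I=\prod_{v\in Z_I}(z-v)$ has the required zero set and cost at most $U_I+1\le7U_I$.

Let $k\ge2$, and abbreviate $h=h_k$, $g=g_k=h^{8d}$ and $D_i=D_{I,i}\ge g$. Let $W'$ be the set of points of $X_I$ that project into $Z_J$ for some nonempty $J\subsetneq I$, and put $T=Z_I\setminus W'$. Then $W_I=W'\cup T$. An $i$-line with more than $D_i$ points of $Z_I$ is contained in $W'$, so $T$ has at most $D_i$ points on each $i$-line.

By \eqref{eq:scales}, we have $U_J\le h/b$ for $J\subsetneq I$, and $U_I\le hg/b$. Thus \eqref{eq:sizes} and the hypothesis on $b$ give
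\[
\sum_{J\subsetneq I}|Z_J|\le h,\qquad |T|+1\le hg .
\]
For $i\in I$, let $Y_i^0\subseteq X_i$ be the set of $i$-th coordinates of the points of all $Z_J$ with $i\in J\subsetneq I$. Let $Y_i$ consist of $Y_i^0$ and of all values that are the $i$-th coordinate of at least $g/h^6$ points of $T$. Then
\[
|Y_i^0|\le h,\qquad|Y_i|\le h+h^7\le h^8 .
\]

\medskip\noindent\emph{One space for each direction.}
For $i\in I$, let $\cL_i$ be the space in Lemma~\ref{lem:poly} with
\[
H=H_{I\setminus\{i\}},\quad W=W_{I\setminus\{i\}},\quad Y=Y_i^0,\quad Q=h+1,\quad A=2g/h^2,\quad B=5D_i .
\]
A point of $W'$ projects into some $Z_J$ with $\emptyset\ne J\subsetneq I$. It lies in $W_{I\setminus\{i\}}\times X_i$ if $i\notin J$, and its $i$-th coordinate lies in $Y_i^0$ if $i\in J$. Also $Q(A+2)\le4g/h+4h\le g\le D_i$. The lemma therefore gives
\[
\cost(\cL_i,W')\le7^{k-1}(k-1)!\,U_{I\setminus\{i\}}\cdot6D_i=6\cdot7^{k-1}(k-1)!\,U_I .
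\]

\medskip\noindent\emph{One space for the exceptional values.}
For $q\in\big(\prod_{i\in I}Y_i\big)\setminus W'$, put
\[
\ell_q(z)=\prod_{i\in I}\ \prod_{v\in Y_i\setminus\{q_i\}}(z_i-v).
\]
These functions are linearly independent. Let $\cL_0$ be their span. Each $\ell_q$ vanishes on $W'$. Indeed, if $z$ projects into $Z_J$ with $\emptyset\neq J\subsetneq I$, then $z_j\in Y_j$ for all $j\in J$, and $z_j\neq q_j$ for some $j\in J$ because $q\notin W'$. Applying \eqref{eq:rigid} on each axis approximates all the $\ell_q$, with the same zeros, using one common grid of atoms. Hence
\[
\cost(\cL_0,W')\le\prod_{i\in I}|Y_i|\le h^{8d}=g\le U_I .
\]
By Lemma~\ref{lem:rules}(b), the space $\cL=\cL_0+\sum_{i\in I}\cL_i$ satisfies
\[
\cost(\cL,W')\le(6\cdot7^{k-1}k!+1)\,U_I\le7^kk!\,U_I .
\]

\medskip\noindent\emph{Surjectivity.}
Let $p\in X_I\setminus W'$ and $T_p=T\cup\{p\}$. By Lemma~\ref{lem:rules}(c), it remains to show that the restrictions of $\cL$ to $T_p$ include the indicator function of each $q\in T_p$.

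Suppose first that $q_i\notin Y_i$ for some $i$. Apply Lemma~\ref{lem:interp} to $S=\{z\in T_p:z_i\notin Y_i\}$ with
\[
N=hg,\qquad D=2D_i,\qquad G=g/h^6,\qquad n=h^3 .
\]
Its hypotheses hold, because $n^2(N/D^2+G/N)\le h^7/g+1/h<1$. We obtain a polynomial $P$ with $\deg_wP\le2g/h^2$ and $\deg_zP\le4D_i$ that equals $1$ at $q$ and $0$ on the rest of $S$. Since $|Y_i|\le D_i$, the function
\[
H_{I\setminus\{i\}}(z')\,P(w,z)\prod_{v\in Y_i}(z-v)
\]
belongs to $\cL_i$. It vanishes on $T_p\setminus\{q\}$. It is nonzero at $q$, because $q\notin W'$ and the zero set of $H_{I\setminus\{i\}}$ is exactly $W_{I\setminus\{i\}}$.

Otherwise $q\in\prod_iY_i$. Then $\ell_q$ is nonzero at $q$ and vanishes at all other points of $\prod_iY_i$. Its values at the remaining points of $T_p$ can be cancelled with the functions from the first case. This completes the induction. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:main}

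We use the classical Wronskian criterion \cite[Chapter~XI, \S1]{KS}: if $\phi_1,\dots,\phi_k$ are smooth on an interval and the Wronskian of $\phi_1,\dots,\phi_j$ is positive there for each $j\le k$, then $\det[\phi_i(t_j)]_{i,j=1}^k>0$ whenever $t_1<\dots<t_k$. We say that an ordered family \emph{has positive Wronskians} if every subfamily, taken in order, has a positive Wronskian. By the criterion, such a family is a Descartes system.

Note also that if a nonzero $K$-sparse signed measure has zero pixel values on $\Lambda$, then its positive and negative parts show that $\Lambda$ does not distinguish $K$ sources.

\medskip\noindent\emph{Step 1: the constant.}
By \eqref{eq:scales}, $U=2^{C_dL}$ for an integer $C_d$ depending only on $d$. For large $K$, let $L$ be the largest integer with $7^dd!\,U\le K$. Then $U$ and $L$ are bounded below by positive multiples of $K$ and $\log K$, with constants depending only on $d$. So there are $K_0\ge2$ and $c>0$, depending only on $d$ and $r$, such that Lemma~\ref{lem:shape} and Proposition~\ref{prop:induction} apply whenever $K\ge K_0$ and $|\Lambda|<cK\log^{d-1}K$.

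Every point of $W_{[d]}$ shares a coordinate with a point of $\Lambda$. Approximating $H_{[d]}$ as in Definition~\ref{def:cost} therefore gives the following statement.
\begin{itemize}
\item[$(*)$] Let $K\ge K_0$, let $\Lambda\subseteq X_{[d]}$ satisfy $|\Lambda|<cK\log^{d-1}K$, and let $p\in X_{[d]}$ share no coordinate with any point of $\Lambda$. Then for every $\eta>0$ some $(K,\eta)$-realizable function vanishes on $\Lambda$ but not at $p$.
\end{itemize}
Decrease $c$ so that $c\log^{d-1}K_0\le1$. If $2\le K<K_0$ and $|\Lambda|<cK\log^{d-1}K$, then $|\Lambda|<K$. Any $K$ distinct point masses then have linearly dependent pixel values on $\Lambda$, so $\Lambda$ does not distinguish $K$ sources, whatever $\psi$ is. It remains to treat $K\ge K_0$.

\medskip\noindent\emph{Step 2: generic labels.}
Let $\mathcal M=\{m\in\mathbb Z:|m|\le M+1+1/s\}$. For $m\in\mathcal M$, put $x_m=x_0+ms$ and $\bar x_m=x_m-\frac12$. Then
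\[
\gamma(\bar x_m-t)=\gamma(\bar x_m)\,\gamma(t)\,e^{\omega\bar x_mt}.
\]
Let $t_0=\min(s,1)/4$. Choose distinct $\theta_1,\dots,\theta_d\in(-t_0,t_0)$, and functions $\chi_i\in C_c^\infty((-t_0,t_0))$ with disjoint supports and $\chi_i=1$ near $\theta_i$. Choose algebraically independent numbers $z_{i,m}$ close to $\omega\bar x_m$, for $i\in[d]$ and $m\in\mathcal M$, and set
\[
\Phi_0(m,t)=\exp\Big(\omega\bar x_mt+t\sum_{i=1}^d\chi_i(t)\,(z_{i,m}-\omega\bar x_m)\Big).
\]
The difference $\Phi_0(m,t)-e^{\omega\bar x_mt}$ is supported in $(-t_0,t_0)$, and it tends to zero in every $C^k$ norm as $z_{i,m}\to\omega\bar x_m$. We fix the labels so that they increase with $m$, the family $\{\Phi_0(m,\cdot)\}_{m\in\mathcal M}$ has positive Wronskians, and this difference is as small in $C^r$ as Step 4 requires. Near $\theta_i$ we have $\Phi_0(m,t)=e^{z_{i,m}t}$. Put $X_i=\{z_{i,m}:m\in\mathcal M\}$, and identify $\mathcal M^d$ with $X_{[d]}$.

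\medskip\noindent\emph{Step 3: one kernel for all pixel sets.}
For each of the finitely many sets $\Lambda\subseteq[M]^d$, let $K_\Lambda$ be the least $K\ge K_0$ with $|\Lambda|<cK\log^{d-1}K$. Take $\eta$ so small that $\chi_i=1$ on $[\theta_i-\eta,\theta_i+\eta]$ for each $i$. Choose distinct points $\tau_\Lambda\in(-\eta,\eta)$, and then $\eta'$ small enough for Lemma~\ref{lem:rules}(a).

By $(*)$ with $p=(0,\dots,0)\in\mathcal M^d$, there is a nonzero $(K_\Lambda,\eta')$-realizable function $f_\Lambda$ on $\mathcal M^d$ that vanishes on $\Lambda$. On each axis $i$, glue the deformations of all the $f_\Lambda$, at the points $\tau_\Lambda$, into one $\eta$-deformation $a_i$. Define
\[
\Phi(m,t)=\begin{cases}
e^{z_{i,m}\theta_i}\,a_i(z_{i,m},t-\theta_i)&\text{if }|t-\theta_i|<\eta\text{ for some }i,\\
\Phi_0(m,t)&\text{otherwise.}
\end{cases}
\]
The functions $\Phi(m,\cdot)$ are smooth and have positive Wronskians. They equal $e^{\omega\bar x_mt}$ for $|t|\ge t_0$, and they tend to $\Phi_0(m,\cdot)$ in $C^r$ as $\eta\to0$.

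\medskip\noindent\emph{Step 4: a smooth point-spread function.}
Define
\begin{equation}\label{eq:psi0}
\psi_0(\bar x_m-t)=\gamma(\bar x_m)\,\gamma(t)\,\Phi(m,t)\qquad(m\in\mathcal M,\ |t|\le s/2),
\end{equation}
and let $\psi_0=\gamma$ elsewhere. Formula \eqref{eq:psi0} agrees with $\gamma$ for $s/4\le|t|\le s/2$, so $\psi_0$ is well defined and smooth. The difference $\psi_0-\gamma$ has compact support. Taking the labels close enough in Step 2 and $\eta$ small enough in Step 3 makes its $C^r$ norm less than $\delta/2$.

Any $t\in\II$ can be written as $\frac12+js+t'$ with $j\in\mathbb Z$, $|t'|\le s/2$ and $|j|\le\frac12+\frac1{2s}$. For $m\in[M]$ we then have $m-j\in\mathcal M$ and
\[
\psi_0(x_m-t)=\gamma(\bar x_{m-j})\,\gamma(t')\,\Phi(m-j,t').
\]
Multiplying $k$ functions by the common positive function $\gamma(t')$ multiplies their Wronskian by $\gamma(t')^k$. Hence the translates $\psi_0(x_m-\cdot)$, $m\in[M]$, have positive Wronskians on $\II$.

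Fix $\Lambda$, and let $c_k$ and $t_{k,i}$ be the numbers in the representation \eqref{eq:realizable} of $f_\Lambda$. Put $t'_{k,i}=\theta_i+\tau_\Lambda+t_{k,i}\in(-t_0,t_0)$. Let $\sigma_\Lambda$ be the sum over $k$ of the masses $c_k/\prod_i\gamma(t'_{k,i})$ placed at the points $(\frac12+t'_{k,i})_{i\in[d]}$. This is a $K_\Lambda$-sparse signed measure. For every $m\in\mathcal M^d$,
\[
\int\prod_{i=1}^d\psi_0(x_{m_i}-t_i)\,\sigma_\Lambda(\mathrm dt)=f_\Lambda(m)\prod_{i=1}^d\gamma(\bar x_{m_i})\,e^{z_{i,m_i}(\theta_i+\tau_\Lambda)} .
\]
Thus $\sigma_\Lambda\ne0$, and its pixel values vanish on $\Lambda$.

\medskip\noindent\emph{Step 5: analyticity.}
Let $\Xi$ be the finite set of numbers $x_m-t$, where $m\in[M]$ and $t$ is a coordinate of an atom of some $\sigma_\Lambda$. Let $\varphi_\epsilon$ be the centered Gaussian density of variance $\epsilon$, and put
\[
\psi=\gamma+(\psi_0-\gamma)*\varphi_\epsilon+\gamma\,q_\epsilon ,
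\]
where $q_\epsilon$ is the polynomial of degree less than $|\Xi|$ that makes $\psi=\psi_0$ on $\Xi$. The function $\psi$ is real-analytic. As $\epsilon\to0$, the coefficients of $q_\epsilon$ tend to zero, and $\psi\to\psi_0$ in $C^k(\RR)$ for every $k$. For small $\epsilon$ we therefore have $\|\psi-\gamma\|_{C^r(\RR)}<\delta$, and the finitely many Wronskians remain positive on the compact interval $\II$. This proves assertions 1 and 2.

Since $\psi=\psi_0$ on $\Xi$, the pixel values of each $\sigma_\Lambda$ still vanish on $\Lambda$. If $K\ge K_0$ and $|\Lambda|<cK\log^{d-1}K$, then $K\ge K_\Lambda$, so $\sigma_\Lambda$ is $K$-sparse and $\Lambda$ does not distinguish $K$ sources. This proves assertion 3. \qed

\end{document}
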